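# The Price of a Likely Mask: Sharp Lower Bounds for Conditional Sampling with Absorbing Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Huang, Lai, Shroff and Liang showed that absorbing diffusion needs no early stopping when the mask is an ordinary token whose relative likelihood is at least $\gamma$. They proposed conditional generation as a next step. We determine how far their guarantee extends to that task.

For a vocabulary of size $S$ and scores with inverse-polynomial relative error, completing a prompt that contains the mask token $m$ times takes $(1+(S-1)/\gamma)^m$ score evaluations in the worst case, up to polynomial factors. The lower bound holds for every adaptive sampler and uses no computational assumption. With exact scores, the base can be lowered to $\min\{S,\,1+(S-1)/\gamma\}$. We prove that the resulting exponent is always optimal up to an absolute constant, and asymptotically optimal in two limiting regimes. Exponentially many exact evaluations are needed even for prompts drawn from the data. With a separate mask symbol, one exact evaluation per token would suffice for the same data.

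## 1 Introduction

An absorbing diffusion model corrupts a string of $d$ tokens by turning them into a mask [2]. The mask can be a new symbol, or it can be a value that already occurs in the data, such as a black pixel [3] or a missing edge [4].

Liang et al. [1] found a theoretical advantage in the second choice. If the mask is conditionally at least $\gamma$ times as likely as any other token, the scores stay bounded near time zero. Uniformization then reaches accuracy $\varepsilon$ in $O(d(\log\log(d/\varepsilon)+\gamma^{-1}))$ expected steps, without early stopping.

Their paper closes by asking for guarantees on conditional generation. When the mask is a new symbol, a prompt is handled by holding its tokens fixed [5, 6]. When the mask is an ordinary token, the prompt itself may contain it. The score reads every mask as a position whose value is unknown, so it cannot be told that a position is known to hold the mask. We ask what this ambiguity costs.

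The answer is governed by
$$R=\frac{S-1}{\gamma},\qquad \kappa=\log(1+R),\qquad \kappa_*=\min\{\kappa,\log S\}.$$
Note that $\kappa_*=\kappa$ exactly when $\gamma\ge1$.

| Task | Scores | Upper bound | Lower bound |
|---|---|---|---|
| No prompt | Exact | $d\kappa$ | $d\kappa$ (uniformization only) |
| Prompt with $m$ masks | Small relative error $\eta$ | $O(d\kappa\, e^{\kappa m})$ | $\Omega(\eta\, e^{\kappa m})$ |
| Prompt with $m$ masks | Exact | $d\kappa\, e^{\kappa_* m}$ | $e^{\Omega(\kappa_* m)}$ |
| Prompt drawn from the data ($S,\gamma$ fixed) | Exact | $e^{O(d)}$ | $e^{\Omega(d)}$ |

*Table 1: Numbers of score evaluations under the likely-mask assumption of [1]. The lower bounds in the last three rows apply to all samplers.*

### 1.1 Our Contributions

1. **The exact base for inexact scores:** Each mask in the prompt multiplies the worst-case cost by $1+(S-1)/\gamma$ (Theorems 1 and 2). Guidance, correctors and particle methods cannot improve this base.
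2. **A different law for exact scores:** Inclusion–exclusion caps the base at $S$. For $\gamma<1$, exact scores are therefore exponentially more useful than scores with inverse-polynomial error. Theorem 3 gives lower bounds for exact scores for every $S$ and $\gamma$.
3. **Hardness for typical prompts:** The cost stays exponential when the prompt is the first half of a sample from the data (Theorem 4).
4. **A technique for exact oracles:** An exact score returns real numbers, which could encode the whole instance. We hide the answer by putting Gaussian noise into the data distribution, and we bound the leakage by an inequality for sparse combinations of subcubes.

## 2 Preliminaries of Absorbing Diffusion Models

The vocabulary is $\{0,\dots,S-1\}$ with $S\ge2$, and $0$ is the mask. Let $|x|$ be the number of non-mask tokens in $x$, and let $x^{i\to a}$ be $x$ with its $i$-th token set to $a$. Write $x\preceq z$ if $z$ agrees with $x$ at every non-mask position of $x$.

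The **forward process** starts from the data distribution $q_0$. By time $t$ it has masked each token independently with probability $\theta=1-e^{-t}$. Hence
$$q_t(x)=(1-\theta)^{|x|}F_\theta(x),\qquad F_\theta(x):=\sum_{z\succeq x}q_0(z)\,\theta^{|z|-|x|}.\tag{1}$$

The **reverse process** moves from $x$ to a *child* $y=x^{i\to a}$, where $x^i=0\neq a$, at a rate given by the score $s_t(y,x)=q_t(y)/q_t(x)$.

One **evaluation** at $(t,x)$, for any $t\ge 0$, returns an estimate $\hat s_t(y,x)$ for all children $y$. If $q_t(x)=0$, it reports this instead. The estimate is **$\eta$-accurate** if $e^{-\eta}s\le\hat s\le e^{\eta}s$ everywhere, and **exact** if $\eta=0$. For $\eta\le1$, an $\eta$-accurate estimate meets the score hypotheses of [1, Theorem 5], with integrated score entropy at most $\eta^2d$.

A **prompt** is an event $\{x^A=u\}$ of positive probability, and $m$ is the number of masks in $u$. A **sampler** receives $S,\gamma,d$ and the prompt, and aims to output a sample of $q_0(\cdot\mid x^A=u)$. It may be adaptive, randomized and computationally unbounded, but it sees $q_0$ only through evaluations. We write $N$ for the number of evaluations and $p$ for the output law.

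## 3 Main Results

We work under [1, Assumption 4], written here without denominators.

**Assumption 1 (Likely Mask).** For all $x$, $i$ and $a\ne0$, we have $\gamma\, q_0(x^{i\to a})\le q_0(x^{i\to0})$.

Under this assumption every position holds the mask with probability at least $e^{-\kappa}$. Prompts that contain masks therefore cannot be avoided.

### 3.1 Upper Bounds

**Theorem 1.** *Suppose that Assumption 1 holds and the prompt contains $m$ masks.*

*(a) Let $\hat s$ be $\eta$-accurate with $\eta\le1$, and put $\zeta=\eta d(1+2\kappa)$. There is a sampler with*
$$\mathrm{KL}\big(q_0(\cdot\mid x^A=u)\,\|\,p\big)\le2\zeta,\qquad \mathbb E[N]\le e^{\eta+\zeta}\,d\kappa\,e^{\kappa m}.$$

*(b) With exact scores, there is an exact sampler with $\mathbb E[N]\le d\kappa\,e^{\kappa_*m}$.*

For $m=0$ and exact scores, this removes the $\log\log$ term from [1, Theorem 5] and makes the dependence on $\gamma^{-1}$ logarithmic. The value $d\kappa$ is optimal for uniformization of the whole reverse process with a state-independent intensity (Lemma 1). The proof is in Appendix B.

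### 3.2 A Matching Lower Bound with Inexact Scores

**Theorem 2.** *Let $S\ge2$, $\gamma>0$, $m\ge1$, $\eta\in(0,1]$ and $d\ge20m(1+\kappa m)$. Consider the prompt stating that the first $m$ tokens are masks. For every sampler with*
$$N+1\le\frac{\eta}{1000}\Big(1+\frac{S-1}{\gamma}\Big)^m,$$
*there are a $q_0$ satisfying Assumption 1 and an $\eta$-accurate $\hat s$ on which its total variation (TV) error is at least $3/4$.*

With $\eta=\varepsilon/(2d(1+2\kappa))$, Theorems 1 and 2 match up to a factor polynomial in $d$, $\kappa$ and $1/\varepsilon$. The lower bound also covers expected cost, because a sampler with error at most $1/2$ can be cut off at five times its expected cost.

For $\gamma\ge1$, the prompt in Theorem 2 is a most likely value of the first $m$ tokens. For $m=1$, the theorem shows that a single mask in the prompt brings back a cost linear in $\gamma^{-1}$. The proof is in Appendix C.

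### 3.3 Lower Bounds with Exact Scores

Let $\kappa_{\rm ex}(S,\gamma)$ be the supremum of the numbers $a$ with the following property. For all large $m$, in some dimension $d=O_{S,\gamma,a}(m)$, every sampler making at most $e^{am}$ exact evaluations has TV error at least $3/4$ for some $q_0$ satisfying Assumption 1 and some prompt with $m$ masks.

**Theorem 3.** *For all $S\ge2$ and $\gamma>0$, the following hold.*

*(i) $\max\{10^{-6}\kappa_*,\ \kappa_*/4-3\}\le\kappa_{\rm ex}\le\kappa_*$.*

*(ii) With $\bar\gamma=\max\{\gamma,\sqrt S\}$,*
$$\kappa_{\rm ex}\ge\frac{\log\bar\gamma}{\log S}\,\log\frac S{\bar\gamma}-5.$$

*(iii) If $R\ge75S^2$ and $\alpha=\log(5S)/\log(R/3)$, then, with $H$ the binary entropy,*
$$\kappa_{\rm ex}\ge(1-\alpha)\log S-H(\alpha).$$

*In particular, $\kappa_{\rm ex}/\kappa_*\to1$ if $\kappa/\log S\to\infty$, and also if $\kappa\to\infty$ while $\kappa/\log S\to0$.*

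Each term in $\kappa_*=\min\{\kappa,\log S\}$ is thus the true exponent in one limit. Between these limits we determine the exponent only up to a constant factor. The proof is in Appendix D.

The last result shows that the prompt need not be chosen adversarially.

**Theorem 4.** *Fix $S\ge2$ and $\gamma>0$, and let $A$ be the first $\lfloor d/2\rfloor$ positions. There is $a>0$ such that, for every sampler making at most $e^{ad}$ exact evaluations, some $q_0$ satisfying Assumption 1 has*
$$\mathbb E_{u\sim q_0^A}\,\mathrm{TV}\big(q_0(\cdot\mid x^A=u),\,p\big)\ge1-o(1)\qquad\text{as }d\to\infty.$$

For the same $q_0$, the exact scores of a diffusion with a new mask symbol give all one-token conditional distributions [5]. They complete any prompt in at most $d$ evaluations. The choice of the absorbing symbol alone therefore causes an exponential gap. The proof is in Appendix E.

## 4 Overview of Key Proof Techniques

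**Making time uninformative (Lemma 2):** By (1), a query at small $t$ favors clean strings with many masks. A sampler could use this to enforce the prompt. In our instances, whenever a token is withheld from the prompt, an equivalent token is placed elsewhere. The dependence on $t$ then factors out, and the scores reveal only total weights of partial assignments.

**Planting a completion (Theorem 2):** We add a hidden component of mass about $e^{-\kappa m}$ that always satisfies the prompt. It dominates the conditional law. It changes a score noticeably only if the query guesses many hidden positions at once.

**Hiding from exact scores (Lemmas 3 and 4):** An exact score is sensitive to a planted point of any mass. We therefore add to the data an independent Gaussian multiple of every subcube indicator. A sampler can try to cancel this noise by combining its answers, as inclusion–exclusion does. Lemma 3 shows that a combination of few queries that is large at the planted point has a large sum over some subcube. It therefore picks up a large amount of noise.

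**Reaching the base $S$ (Theorem 3(iii)):** For small $\gamma$ we surround the planted point by a finite-difference pattern. The pattern cancels the point exactly in almost every query, which leaves an unstructured search among nearly $S^m$ candidates.

## 5 Related Works

**Convergence of absorbing diffusion.** Uniformization was analyzed for discrete diffusion in [7] and for the absorbing rate in [1]. Later work gives accuracy-independent step counts [8] and, for mask-free data, guarantees without early stopping [9]. These results concern unconditional sampling.

**Conditional generation.** The closest positive result is by Huang et al. [6]. They prove that clamping a prompt causes no score mismatch under the absorbing rate, assuming that clean data contain no mask. Our results show that no efficient sampler can dispense with that assumption in general.

The closest negative result is by Gupta et al. [10], for Gaussian diffusion. They prove that posterior sampling is intractable if one-way functions exist. Under an exponential hardness assumption, they also show that rejection sampling is optimal up to a $\log\log d$ factor in the exponent. Our bounds count queries, need no hardness assumption, and in Theorem 2 identify the base. The random table in Theorem 4 plays the role of their one-way function.

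**Lower bounds and tools.** Lower bounds for particular discrete samplers appear in [9, 11]. For arbitrary unconditional samplers with inexact scores, Xun and Price [12] prove an $\widetilde\Omega(\sqrt d)$ bound for Gaussian diffusion, and Chen and Wang [13] prove an $\widetilde\Omega(d)$ bound for masked diffusion. Theorem 2 uses their idea of answering with a reference score outside a hidden region. The KL calculation in Lemma 4 is standard in adaptive sensing [14]. Alternating sums like the one in Theorem 3(iii) are standard in approximate inclusion–exclusion [15].

## 6 Conclusion

Under the likely-mask assumption, the parameter $\kappa=\log(1+(S-1)/\gamma)$ governs both tasks. Unconditional uniformization costs $d\kappa$ evaluations, while conditioning on $m$ masks with inexact scores costs $e^{\kappa m}$ up to polynomial factors. Our lower bounds concern samplers that reuse the unconditional score, and they do not restrict models trained with the prompt as a separate input. The precise value of $\kappa_{\rm ex}$ outside the two limits of Theorem 3 remains open, for example at $S=2$ and $\gamma=1$.

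## References

[1] Y. Liang, R. Huang, L. Lai, N. Shroff, Y. Liang. Absorb and converge: Provable convergence guarantee for absorbing discrete diffusion models. NeurIPS 2025; arXiv:2506.02318.

[2] J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS 2021.

[3] J. Santos, Z. Fox, N. Lubbers, Y. T. Lin. Blackout diffusion: Generative diffusion models in discrete-state spaces. ICML 2023.

[4] X. Chen, J. He, X. Han, L.-P. Liu. Efficient and degree-guided graph generation via discrete diffusion modeling. ICML 2023.

[5] J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. arXiv:2406.03736.

[6] R. Huang, Y. Liang, Y. Liang, N. Shroff, L. Lai. Score mismatch and set-constrained sampling in zero-shot conditional discrete diffusion. arXiv:2610.21061.

[7] H. Chen, L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. arXiv:2402.08095.

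[8] X. Huang et al. On the ε-free inference complexity of absorbing discrete diffusion. arXiv:2509.21835.

[9] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[11] Y. Liang, Z. Tan, N. Shroff, Y. Liang. Sharp convergence rates for masked diffusion models. arXiv:2602.22505.

[12] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[13] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

[14] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Transactions on Information Theory, 2013.

[15] N. Linial, N. Nisan. Approximate inclusion-exclusion. Combinatorica, 1990.

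## Appendix A: List of Notations

Logarithms are natural. Put $\rho=e^{-\kappa}=1/(1+R)$. Let $\mu$ be the token distribution with $\mu(0)=\rho$ and $\mu(a)=\rho/\gamma$ for $a\neq0$.

For a finite alphabet $\Sigma$, a *subcube* is an element $C\in(\Sigma\cup\{*\})^n$. We identify it with the set of words in $\Sigma^n$ that agree with it at its non-$*$ sites, and we call the $*$ sites *free*. Its indicator is $1_C$. Single words are subcubes. We write $\langle f,g\rangle=\sum_zf(z)g(z)$ and call $\langle w,1_C\rangle$ a *subcube sum* of $w$.

## Appendix B: Proof of Theorem 1

We run the reverse process in the variable $\theta$, from $1$ down to $0$. Its rates are
$$\Gamma_\theta(x,y)=\frac{F_\theta(y)}{F_\theta(x)}=\frac{s_t(y,x)}{1-\theta}.$$
All lemmas are proved in Appendix F.

**Lemma 1 (Total Rate).** *Under Assumption 1, $\sum_y\Gamma_\theta(x,y)\le dR/(1+\theta R)$. Equality holds at the all-mask state when $q_0=\mu^{\otimes d}$. The bound integrates to $d\kappa$ over $[0,1]$.*

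Let $\bar u$ equal $u$ on $A$ and the mask elsewhere. The chain started from $\bar u$ has the law
$$P_\theta(x)=(1-\theta)^{|x|-|\bar u|}F_\theta(x)/F_1(\bar u),\qquad x\succeq\bar u.$$
To check this, note that $P_1$ is the point mass at $\bar u$ and that $\partial_\theta F_\theta(x)=\sum_yF_\theta(y)$, summed over children. Hence
$$-\partial_\theta P_\theta(x)=(|x|-|\bar u|)(1-\theta)^{|x|-|\bar u|-1}\frac{F_\theta(x)}{F_1(\bar u)}-P_\theta(x)\sum_y\Gamma_\theta(x,y).$$
The first term is the inflow from the $|x|-|\bar u|$ parents of $x$ that extend $\bar u$, so this is the forward equation. The chain therefore ends in $P_0=q_0(\cdot\mid x\succeq\bar u)$.

**Part (a).** Let $\hat\Gamma=\hat s/(1-\theta)$. Draw a Poisson process on $(0,1)$ with intensity $\Lambda(\theta)=e^\eta dR/(1+\theta R)$. At each of its points, in decreasing order, make one evaluation and jump to $y$ with probability $\hat\Gamma_\theta(x,y)/\Lambda(\theta)$. This simulates the chain with rates $\hat\Gamma$ at expected cost $e^\eta d\kappa$.

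The density of a path is the product of its at most $d$ jump rates, times the exponential of minus its integrated total rate. The log-densities under $\Gamma$ and $\hat\Gamma$ thus differ by at most $\eta d+(e^\eta-1)d\kappa\le\zeta$. So the final law is pointwise within a factor $e^{\pm\zeta}$ of $P_0$.

Let $M$ be the set of masked prompt positions. Repeat the run until its output has $x^M=0$. By Assumption 1, the fillings of $M$ in any such $x$ have total mass at most $(1+R)^mq_0(x)$. Hence $P_0(x^M=0)\ge e^{-\kappa m}$, and a run succeeds with probability at least $e^{-\zeta-\kappa m}$. Wald's identity gives the cost. The accepted law is pointwise within a factor $e^{\pm2\zeta}$ of the target, which gives the KL bound.

**Part (b).** Part (a) with $\eta=0$ gives the cost $d\kappa e^{\kappa m}$. It remains to achieve $d\kappa S^m$. For $x$ masked on $M$, let $x+v$ denote $x$ with $v\in\{0,\dots,S-1\}^M$ written on $M$. Since $\sum_{v\preceq z^M}(-1)^{|v|}=\mathbf 1\{z^M=0\}$,
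$$G_\theta(x):=\sum_{z\succeq x,\ z^M=0}q_0(z)\theta^{|z|-|x|}=\sum_v(-\theta)^{|v|}F_\theta(x+v).$$
Evaluate the score at the $S^m$ states $x+v$. Multiplying ratios along chains gives $F_\theta(x+v)/F_\theta(x)$ and $F_\theta(y+v)/F_\theta(x)$ for all $v$ and all children $y$ masked on $M$. If $F_\theta$ vanishes at a state and $\theta>0$, it vanishes at all extensions, so zeros cause no difficulty.

We thus obtain the rates $G_\theta(y)/G_\theta(x)$ of the distribution $q_0(\cdot\mid x^M=0)$, which also satisfies Assumption 1. One run from $\bar u$ with these rates is an exact sample. ∎

## Appendix C: Proof of Theorem 2

We may assume $\eta e^{\kappa m}\ge1000$, since otherwise no sampler meets the hypothesis. Put $n=\lceil8m(1+\kappa m)\rceil$ and $\epsilon=9\rho^m$. Let $A$ be the first $m$ positions and $B$ the next $2n$.

**Instances.** For a set $U$ of $n$ positions, let $\mu_U$ have independent $\mu$-distributed tokens on $U$ and masks elsewhere. Every mixture of these laws satisfies Assumption 1. Let $q^\circ$ be the average of $\mu_{A\cup V}$ over all $V\subseteq B$ of size $n-m$. For a uniformly random $U^*\subseteq B$ of size $n$, set
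$$q_0\propto q^\circ+\epsilon\,\mu_{U^*}.$$

Let $X$ be the set of non-mask positions of $x$. For $\mu_U$,
$$F_\theta(x)=(\rho/\gamma)^{|x|}\big(\rho+(1-\rho)\theta\big)^{n-|x|}\,\mathbf 1\{X\subseteq U\}.$$
Up to this common prefactor and normalization, $F_\theta(x)$ equals $\Pi(X):=\Pr_V(X\subseteq A\cup V)$ for $q^\circ$, and $\Pi(X)+\epsilon\mathbf 1\{X\subseteq U^*\}$ for $q_0$. For $X\subseteq B$ of size $j$,
$$\Pi(X)=b_j:=\binom{n-m}j\Big/\binom{2n}j\le2^{-j}.$$
Let $k$ be the largest index with $b_k\ge\epsilon/\eta$. It exists because $\epsilon/\eta<1=b_0$, and $k\le\log_2(\eta/\epsilon)\le2\kappa m$.

**Oracle.** Call $x$ *revealing* if $X\subseteq U^*$ and $|X|\ge k$. The oracle answers with the score of $q_0$ at revealing states and with the score of $q^\circ$ elsewhere.

If $X\not\subseteq U^*$, the two answers coincide. If $X\subseteq U^*$ and $|X|<k$, the planted term multiplies the numerator and the denominator of each score by factors in $[1,1+\eta]$. The oracle is therefore $\eta$-accurate.

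**The sampler rarely finds a revealing state.** Our choice of $n$ gives $n\ge2(m+k)$ and $n\ge2mk$. In particular $b_{k+1}/b_k=(n-m-k)/(2n-k)\ge1/4$. A fixed state is revealing with probability at most
$$\binom nk\Big/\binom{2n}k\le\Big(1+\frac{2m}n\Big)^kb_k\le4e\,b_{k+1}\le\frac{11\epsilon}{\eta}.$$
Run the sampler on the scores of $q^\circ$. This run is independent of $U^*$, and it agrees with the real run until a revealing state is queried. A union bound over the queries and the output shows that the real output is revealing with probability at most $11(N+1)\epsilon/\eta<0.1$. Fix a $U^*$ for which this holds.

**The target is usually revealing.** The prompt has probability $\rho^m$ under $q^\circ$ and probability $1$ under $\mu_{U^*}$. So $\mu_{U^*}$ has weight $0.9$ in the conditional law.

Under $\mu_{U^*}$ we have $X\subseteq U^*$ and $|X|\sim\mathrm{Bin}(n,1-\rho)$. Since $1-\rho\ge\kappa/(1+\kappa)$, the mean is at least $8\kappa m\ge4k$. The Chernoff bound gives $\Pr(|X|<k)\le e^{-2\kappa m}\le10^{-6}$. The TV error is at least $0.89-0.1>3/4$. ∎

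## Appendix D: Proof of Theorem 3

### D.1 Reduction to subcube sums

Let $\Sigma=\mathcal A\sqcup\mathcal B$. We encode a word of $\Sigma^n$ in $n$ *sites*. Each site consists of a prompt block, which lies in $A$, and a completion block, which lies outside $A$. Positions outside the sites always hold the mask.

A *slot* is a pair consisting of a position and a non-mask token. Within a site, the letters own disjoint sets of slots. Letters of $\mathcal A$ own slots in the prompt block, and letters of $\mathcal B$ own slots in the completion block.

Fix an integer $J$ and put $\beta=3\gamma/(3\gamma+J)$. To encode a letter, leave its site *blank* (all masks) with probability $\beta$. Otherwise fill one of the letter's slots, chosen uniformly, and mask the rest of the site. For weights $w\ge0$ on $\Sigma^n$, let $q^w$ be the law obtained by drawing a word proportionally to $w$ and encoding its letters independently.

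A string in which each site is blank or has exactly one owned slot filled *reads as* a subcube, with $*$ at the blank sites. Call $w$ *flat* if replacing one letter of $\mathcal A$ by another multiplies $w$ by at most $3$.

**Lemma 2 (Encoding).** *An exact evaluation for $q^w$, at any time, can be computed from $1+n|\Sigma|$ subcube sums of $w$. Moreover, $q^w$ satisfies Assumption 1 in each of two cases:*

*(a) every letter owns $J$ slots;*

*(b) $w$ is flat, $|\mathcal A|=J$, letters of $\mathcal A$ own one slot each, and letters of $\mathcal B$ own $J$ slots each.*

A sampler thus becomes an algorithm that names at most $Q=N(1+n|\Sigma|)+1$ subcubes. It receives the sums for all but the last, which is the reading of its output. If the output has no reading, or if the sums cannot come from nonnegative weights, the algorithm outputs an arbitrary subcube.

In the next two lemmas, $D=|\Sigma|$ and $L=|\mathcal B|\ge2$. Given a word $z^*$, let $j(C)$ be the number of sites with $C_i=z_i^*$.

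**Lemma 3 (Sparse Combinations).** *If $f$ lies in the span of $\{1_C:C\in\mathcal Q\}$, then*
$$|f(z^*)|\le\Big(\frac3D\Big)^n\Big(\sum_{C\in\mathcal Q}D^{j(C)}\Big)\max_{C'}|\langle f,1_{C'}\rangle|,$$
*where the maximum is over all subcubes.*

**Lemma 4 (Hiding a Word).** *Let*
$$w=w^\circ+\sum_C\sigma_Cg_C1_C+\epsilon1_{z^*}.$$
*Here $w^\circ$ is fixed, $\sigma_C\ge\sigma>0$, the $g_C$ are independent standard Gaussians, and $z^*$ is independent and uniform on $\mathcal B^n$. Suppose that an algorithm asks for at most $Q-1$ subcube sums and outputs a subcube $C$. Then for every $W>0$, with $\lambda=\log L/\log D$,*
$$\Pr\big(D^{j(C)}>W\big)\le Q\,2^nW^{-\lambda}+\frac{\epsilon W}{2\sigma}\Big(\frac3D\Big)^n.$$

### D.2 Parts (i) and (ii)

Let $r\ge1$ and $L\ge\gamma$ be integers, and put $K=r(S-1)$ and $D=K+L$. We claim that
$$25L\le D\le L^2\quad\Longrightarrow\quad\kappa_{\rm ex}\ge\frac1r\Big(\frac{\log L}{\log D}\log\frac D{25L}-\log2\Big).\tag{2}$$

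Use case (b) of Lemma 2 with $J=|\mathcal A|=K$, $|\mathcal B|=L$, prompt blocks of length $r$, and $n=\lfloor m/r\rfloor$. Completion blocks of length $rL$ suffice, so $d=O(m)$. The prompt states that all prompt blocks, together with $m-rn$ unused positions, hold masks. Take
$$w=1+2^{-n}\sum_Cg_C1_C+\epsilon1_{z^*},\qquad\epsilon=n(4L)^n.$$
Each word lies in $2^n$ subcubes, so its noise has variance $2^{-n}$. With probability $1-o(1)$, all $D^n$ noise values lie in $[-\frac12,\frac12]$. On this event $w$ is positive and flat, because $z^*$ has no letter in $\mathcal A$.

Conditioning on the prompt multiplies the weight of a word by $\beta$ for each of its letters in $\mathcal A$. Since $\beta K\le3\gamma\le3L$, the unplanted part then has total weight at most
$$\tfrac32(\beta K+L)^n\le\tfrac32(4L)^n=o(\epsilon).$$
A true completion therefore encodes $z^*$ with probability $1-o(1)$. Since $\beta\le3L/K\le1/8$, its reading has $j(C)\ge n/2$ with probability $1-o(1)$. Put $W=(D/(25L))^n$. Because $D\le L^2$, such a reading has $D^{j(C)}>W$.

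By Lemma 4, the sampler's output has this property with probability at most
$$Q\big(2(25L/D)^\lambda\big)^n+\tfrac n2(24/25)^n.$$
This is $o(1)$ when $N\le e^{am}$ with $a$ below the right side of (2). Averaging yields an instance in the good event with TV error $1-o(1)$. This proves (2).

**Part (i).** The upper bound follows from Theorem 1(b) and Markov's inequality. For the lower bound, put $\gamma_1=\max\{\gamma,1\}$ and $R_1=(S-1)/\gamma_1$, so that $\kappa_*=\log(1+R_1)$. Choose
$$r=\lceil10^5/R_1\rceil,\qquad L=\big\lceil\max\{\gamma_1,\sqrt{2K}\}\big\rceil.$$
Then $K/\gamma_1=rR_1\ge10^5$, so rounding changes $L$ by less than one percent. Hence $K/L\ge\frac23\sqrt{rR_1}>25$ and $D\le2K\le L^2$. Since $\log L/\log D\ge1/2$, (2) gives
$$\kappa_{\rm ex}\ge\frac1{4r}\log\frac{rR_1}{22500}.$$
If $R_1\le10^5$, then $r\le2\cdot10^5/R_1$. The bound is then at least $10^{-6}R_1\ge10^{-6}\kappa_*$, while $\kappa_*/4-3<0$. If $R_1>10^5$, then $r=1$, and the bound exceeds both $\kappa_*/4-3$ and $10^{-6}\kappa_*$.

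**Part (ii).** If $S<100\bar\gamma$, the claimed bound is negative. Otherwise $\bar\gamma\ge100$, and we take $r=1$ and $L=\lceil2\bar\gamma\rceil\le2.01\bar\gamma$. Then $25L\le S\le D\le2S\le L^2$, and
$$\frac{\log L}{\log D}\ge\frac{\log(2\bar\gamma)}{\log(2S)}\ge\frac{\log\bar\gamma}{\log S},\qquad \frac{D}{25L}\ge\frac{S}{51\bar\gamma}.$$
Now apply (2) and use $\log102<5$.

### D.3 Part (iii)

Use case (b) of Lemma 2 with $n=m$, prompt blocks of length one, $\mathcal A=\{1,\dots,S-1\}$ and $\mathcal B=\{\hat0,\dots,\widehat{S-1}\}$. The prompt consists of $m$ masks. We have $\alpha\le1/2$ and $\beta\le3/R<\alpha$. Put
$$k=\lfloor\alpha n\rfloor,\qquad \psi(t)=\prod_{j=1}^k(1-t/j).$$
Then $\psi(0)=1$, $\psi(1)=\dots=\psi(k)=0$, and $|\psi(t)|=\binom{t-1}k\le2^n$ for $1\le t\le n$.

Let $v\in\{0,\dots,S-1\}^n$ be uniform, and let $I$ be the set of its nonzero sites. For $T\subseteq I$, let $z^T$ have the letter $v_i$ at $i\in T$ and the letter $\hat v_i$ elsewhere. Let $w^\circ$ equal $2^{n+1}$ on words with more than $k$ letters in $\mathcal A$, and $0$ on other words. Set
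$$w=w^\circ+\sum_{T\subseteq I}(-1)^{|T|}\psi(|T|)\,1_{z^T}.$$
Thus $w$ equals $1$ at $z^\emptyset$, lies in $[2^n,3\cdot2^n]$ on the support of $w^\circ$, and vanishes elsewhere. In particular it is flat.

Call $C$ *near* $v$ if each non-free letter $C_i$ is $v_i$ or $\hat v_i$, and at most $k$ sites of $I$ are free. After conditioning on the prompt, the words other than $z^\emptyset$ have total weight at most
$$3\cdot2^n(2S)^n\beta^{\alpha n}\le3(4/5)^n.$$
Since $\beta<\alpha$, a true completion reads as a subcube near $v$ with probability $1-o(1)$.

Suppose that $C$ is not near $v$. Then $T\mapsto1_C(z^T)$ is either zero or depends on fewer than $|I|-k$ coordinates of $T$. Its product with $\psi(|T|)$ is therefore zero or a polynomial of degree less than $|I|$, and its alternating sum vanishes. Hence $\langle w,1_C\rangle=\langle w^\circ,1_C\rangle$.

A fixed $C$ is near at most $\sum_{j\le k}\binom njS^j\le e^{nH(\alpha)}S^{\alpha n}$ vectors $v$. Compare with the run on $w^\circ$, as in Appendix C. The sampler's output is near $v$ with probability at most $Qe^{nH(\alpha)}S^{-(1-\alpha)n}$. This proves (iii).

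Finally, if $\kappa/\log S\to\infty$, then $\alpha\to0$, and (iii) gives the first limit. If $\kappa\to\infty$ and $\kappa/\log S\to0$, then $\log(S/\gamma)=\kappa+o(1)$ and $\log\gamma/\log S\to1$, so (ii) gives the second. ∎

## Appendix E: Proof of Theorem 4

Take $L=2^{24}$, $D=L^2$ and $n=L\ell$, where $\ell\to\infty$. Use case (a) of Lemma 2. Choose the constant $J$ so large that
$$2\beta n\le\ell/4,\qquad\sum_{j\le2\beta n}\binom njD^j\le2^{\ell/4}.$$
The blocks have constant length. We can therefore take $\ell=\Theta(d)$, with the prompt blocks in the first half of the string and the completion blocks in the second.

**Instances.** The *pattern* of a word is the subcube obtained by replacing its letters in $\mathcal B$ by $*$. For each pattern $P$, let $h(P)$ be its number of stars. Independently choose $\phi(P)$ uniformly among the $L^{h(P)}$ words with that pattern. Set
$$w=\sum_PL^{h(P)}1_{\phi(P)}+\frac1\ell+\sum_C\sigma_Cg_C1_C,\qquad\sigma_C=e^{-\ell}L^{-\#\{i:\,C_i=*\}/2}.$$
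The noise at a word has variance $e^{-2\ell}(1+1/L)^n\le e^{-\ell}$. With probability $1-o(1)$, it is at most $1/\ell$ in absolute value at every word.

On this event $w\ge0$. The first sum has total mass $D^n$, and the remaining terms have total mass at most $2D^n/\ell$. Under the first sum alone, the pattern is distributed as that of a uniform word. So the law of the prompt is within $2/\ell$ in TV of a law that does not depend on $(\phi,g)$.

Let $\mathcal S$ be the set of encodings, with at most $2\beta n$ blank sites, of words $\phi(P)$ with $h(P)\ge\ell/2$. By the law of large numbers, $q^w(\mathcal S)=1-o(1)$.

**A fixed pattern.** Fix a prompt $u$ and a pattern $P$ with $h=h(P)\ge\ell/2$. Give the algorithm every $\phi(P')$ with $P'\ne P$ and every $g_C$ with $C\not\subseteq P$. Each query then reduces to a subcube sum inside $P\cong\Sigma^h$.

Apply Lemma 4 in dimension $h$, with $z^*$ the restriction of $\phi(P)$ to the starred sites and
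$$\epsilon=L^h,\qquad\sigma=e^{-2h}L^{-h/2},\qquad W=L^{h/4},\qquad\lambda=\tfrac12.$$
If $Q\le2^{\ell/2}$, the output agrees with $\phi(P)$ on more than $h/8$ starred sites with probability at most
$$Q(2L^{-1/8})^h+(3e^2L^{-1/4})^h\le Q4^{-h}+2^{-h}\le2\cdot2^{-\ell/2}.$$

**All patterns.** Suppose that the output extends $u$ and belongs to $\mathcal S$ through the pattern $P$. Then $P$ is determined by $u$ together with the locations and letters of at most $2\beta n$ blank sites. This leaves at most $2^{\ell/4}$ possibilities. Moreover, the output agrees with $\phi(P)$ on at least $h-\ell/4\ge h/2$ starred sites.

So, for every fixed $u$, the output extends $u$ and lies in $\mathcal S$ with probability at most $2\cdot2^{-\ell/4}$. Average over the prompt law that does not depend on $(\phi,g)$, and then fix $(\phi,g)$ in the good event. This gives an instance with average TV error $1-o(1)$. The condition $Q\le2^{\ell/2}$ holds for large $d$ whenever $N\le e^{ad}$ and $a$ is small enough. ∎

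## Appendix F: Proofs of Supporting Lemmas

### F.1 Proof of Lemma 1

Fix a masked position $i$ of $x$, and put
$$W_a=\sum_{z\succeq x,\ z^i=a}q_0(z)\,\theta^{|z^{i\to0}|-|x|}.$$
Then $F_\theta(x)=W_0+\theta\sum_{a\ne0}W_a$, and $F_\theta(x^{i\to a})=W_a$ for $a\neq0$. Assumption 1 gives $\sum_{a\ne0}W_a\le RW_0$, with equality for $\mu^{\otimes d}$. Since $v\mapsto v/(1+\theta v)$ is increasing, position $i$ contributes at most $R/(1+\theta R)$. Summing over $i$ and integrating completes the proof. ∎

### F.2 Proof of Lemma 2

If $x$ has no reading, then $F_\theta(x)=0$. Suppose that $x$ reads as $C$, and let $J_c$ be the number of slots of the letter $c$. Since the letters are encoded independently,
$$F_\theta(x)=\frac{\langle w,1_C\rangle}{\langle w,1\rangle}\prod_{i:\,C_i\ne*}\frac{1-\beta}{J_{C_i}}\prod_{i:\,C_i=*}\big(\beta+(1-\beta)\theta\big).$$
The products are known, and $\langle w,1\rangle$ cancels in ratios. An evaluation therefore needs only the sums for $C$ and for the at most $n|\Sigma|$ subcubes that fix one more site.

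For Assumption 1, let $x'$ have positive probability and read as $C'$. Mask one of its tokens, belonging to the letter $c$, to obtain a string $x$ that reads as $C$. Setting $\theta=0$ above gives
$$\frac{q^w(x')}{q^w(x)}=\frac{J}{3\gamma J_c}\cdot\frac{\langle w,1_{C'}\rangle}{\langle w,1_C\rangle}.$$
The last ratio is at most $1$, which suffices when $J_c=J$. In case (b) with $c\in\mathcal A$, flatness bounds it by $3/J$, which suffices when $J_c=1$. ∎

### F.3 Proof of Lemma 3

Let $e_c$ be the indicator of the letter $c$, and let $a$ be uniform on $\Sigma^n$. At each site,
$$e_{z_i^*}=D^{-1}\mathbf 1+\mathbb E_a(e_{z_i^*}-e_{a_i}).$$
Taking the tensor product over the sites gives
$$1_{z^*}=\sum_{I\subseteq[n]}D^{|I|-n}\,\mathbb E_a\Psi_{I,a},\qquad\Psi_{I,a}=\bigotimes_{i\in I}(e_{z_i^*}-e_{a_i})\otimes\bigotimes_{i\notin I}\mathbf 1.$$
Let $\Delta=\max_{C'}|\langle f,1_{C'}\rangle|$. Each $\Psi_{I,a}$ is a signed sum of $2^{|I|}$ subcube indicators, so $|\langle f,\Psi_{I,a}\rangle|\le2^{|I|}\Delta$.

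Next, $\langle1_C,\Psi_{I,a}\rangle=0$ unless $C_i\in\{z_i^*,a_i\}$ for every $i\in I$. This event has probability at most $D^{j(C)-|I|}$ over $a$. If it fails for every $C\in\mathcal Q$, then $\langle f,\Psi_{I,a}\rangle=0$. Therefore
$$|f(z^*)|\le\sum_ID^{|I|-n}\,2^{|I|}\Delta\sum_{C\in\mathcal Q}D^{j(C)-|I|}=\Big(\frac3D\Big)^n\Delta\sum_{C\in\mathcal Q}D^{j(C)}.\qquad∎$$

### F.4 Proof of Lemma 4

Let $C_1,C_2,\dots$ be the subcubes that the algorithm names, including its output. Let $\mathcal E$ be the event $\sum_kD^{j(C_k)}>W$. It suffices to bound $\Pr(\mathcal E)$.

First remove the planted term. The $C_k$ are then independent of $z^*$, so $\mathbb E L^{j(C_k)}\le2^n$. Since $\lambda\le1$ and $D^\lambda=L$,
$$\Big(\sum_kD^{j(C_k)}\Big)^\lambda\le\sum_kL^{j(C_k)}.$$
Markov's inequality gives $\Pr(\mathcal E)\le Q2^nW^{-\lambda}$ in this experiment.

Now fix $z^*$ and the algorithm's random seed, and compare the experiments with and without the planted term. Stop as soon as the running sum of the $D^{j(C_k)}$ exceeds $W$, before answering that query. The stopped transcript determines whether $\mathcal E$ occurs.

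Define a norm on functions by
$$\|f\|_\sigma^2=\sum_C\sigma_C^2\langle f,1_C\rangle^2.$$
This is the variance of the noise in $\langle w,f\rangle$. Apply Gram–Schmidt in this norm to the answered queries, in order, to obtain $f_1,f_2,\dots$. We discard linearly dependent queries, whose answers are determined by earlier ones.

Given the past, the orthogonal component of a standard Gaussian vector is still standard Gaussian. So $\langle w-w^\circ,f_k\rangle$ is conditionally $\mathcal N(\epsilon f_k(z^*),1)$ with the planted term and $\mathcal N(0,1)$ without it. By the chain rule, the KL divergence between the stopped transcripts is
$$\frac{\epsilon^2}2\,\mathbb E\sum_kf_k(z^*)^2.$$
The sum equals the maximum of $f(z^*)^2$ over all $f$ in the span of the answered queries with $\|f\|_\sigma\le1$. Any such $f$ has $\max_C|\langle f,1_C\rangle|\le1/\sigma$. By Lemma 3 and the stopping rule, $|f(z^*)|\le(3/D)^nW/\sigma$.

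Pinsker's inequality now shows that the two probabilities of $\mathcal E$ differ by at most $\frac{\epsilon W}{2\sigma}(3/D)^n$. Averaging over $z^*$ and the seed completes the proof. ∎
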